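# CONSTRUCTION OF NEURAL NETS USING THE EXPONENTIAL SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives an elementary proof of the theorem of Carroll and Dickinson that a net with one hidden layer of sigmoids can approximate any compactly supported $\mathcal L_2$ function in mean square. The indicator of a box is written as a limit of double exponentials, and the series for $e^z$ breaks these into functions of one variable. The proof is constructive and uses no integral transform, duality argument, or theorem of Weierstrass type. An example is included.

&nbsp;

The subject of this paper is the approximation of a function of $n$ variables by a net with one hidden layer and a linear output. Carroll and Dickinson [1, Theorem 3] showed that any compactly supported $f\in\mathcal L_2$ can be approximated, on a ball containing its support, by nets of the form

$$\tilde f(\mathbf x)=\sum_{i=1}^{K}\sum_{j=1}^{m_i}a_{ij}\,\sigma_i\big(b_i(\mathbf u_i\cdot\mathbf x-t_{ij})\big).$$

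The nodes fall into $K$ blocks. Each block has its own sigmoid $\sigma_i$, a large gain $b_i$, and a direction $\mathbf u_i$ from a prescribed angular grid. Their proof smooths $f$, applies the Radon inversion formula, and estimates the error of discretizing that formula.

A single block can imitate any continuous function of $\mathbf u_i\cdot\mathbf x$ by forming a staircase. The difficulty is to show that sums of such functions are dense, and the two shortest proofs known to us leave this to a cited theorem. Cybenko [2], and Hornik [3] for $\mathcal L_p$, use duality and the uniqueness theorem for Fourier transforms. Hornik, Stinchcombe and White [4] apply the Stone–Weierstrass theorem to sums of cosines. Diaconis and Shahshahani [5] had applied it to sums of exponentials $e^{\mathbf w\cdot\mathbf x}$, and theirs is the argument closest to the present one. See [6] for a survey.

Avoiding these theorems has had a cost. Lyons and Zumbrun [7] prove without Fourier transforms that a probability measure is determined by its values on half-spaces, but they use Crofton's measure and powers of the Laplacian. The elementary proof of uniform approximation by Monico [8] needs three hidden layers, and that of Sung [9] needs two. The most direct plan, which is to build the indicator of each box, is carried out with two hidden layers in the account given in [10].

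That plan works with one hidden layer. Let a box $Q$ be defined by affine inequalities $\ell_1<0,\dots,\ell_{2n}<0$. Off the boundary of $Q$,

$$\mathbf 1_Q=\lim_{\lambda\to\infty}\exp\big(-e^{\lambda\ell_1}-\dots-e^{\lambda\ell_{2n}}\big)=\lim_{\lambda\to\infty}\sum_{\nu=0}^{\infty}\frac{(-1)^\nu}{\nu!}\big(e^{\lambda\ell_1}+\dots+e^{\lambda\ell_{2n}}\big)^\nu ,$$

because inside the box every $e^{\lambda\ell_j}$ tends to zero, while outside at least one tends to infinity. When the powers are multiplied out, each term has the form $c\,e^{\mathbf w\cdot\mathbf x}$. Such a term depends on only one linear combination of the inputs, so one block can produce it.

In one variable this limit is Phragmén's discontinuous factor [11], familiar from a proof of Titchmarsh's convolution theorem [12]. Related approximations of a step occur in the proofs of the Weierstrass theorem by Mittag-Leffler and by Kuhn (see [13]), and in the proof of the Stone–Weierstrass theorem by Brosowski and Deutsch [14]. The staircase and the use of exponential sums are also standard. The contribution here is to apply Phragmén's factor to all faces of a box at once and so obtain the net directly. We know of no earlier proof along these lines.

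The appendix contains the complete argument. Theorem 1 justifies the display above, Theorem 2 builds the staircase, and Theorem 3 moves the directions onto the grid and assembles the net. The two short proofs also need a staircase, and they would need the same adjustment to reach the grid. The saving is in Theorem 1, where a few lines replace the Radon inversion, Fourier uniqueness or Stone–Weierstrass theorem, together with its proof. The function $f$ need not first be made smooth or continuous, and no integral is evaluated.

Three points about the statement in [1] should be noted. First, its displayed formula omits the thresholds $t_{ij}$. They appear in the body of that paper and are necessary, since otherwise an odd sigmoid would give only odd functions. Second, the error is measured over a ball containing the support, as in the proof given there. Third, the output weights are obtained by sampling a scalar function for each direction. In [1] these functions are the filtered projections of an unspecified smooth approximation to $f$, whereas here they are finite sums of exponentials. A closing remark shows that our samples are also samples of such filtered projections.

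As an example, take the three-variable parity function $\operatorname{sgn}(x_1x_2x_3)$ on $[-1,1]^3$, a smoothed form of which is treated in [1]. Put

$$\psi(t)=1-2\exp(-e^{t})=\sum_{\nu=0}^\infty d_\nu e^{\nu t},\qquad d_0=-1,\qquad d_\nu=\frac{2(-1)^{\nu+1}}{\nu!}\quad(\nu\ge1).$$

Then $|\psi|\le1$ and $|\psi(t)-\operatorname{sgn}t|\le2e^{-|t|}$. Hence

$$\psi(\lambda x_1)\psi(\lambda x_2)\psi(\lambda x_3)=\sum_{\nu_1,\nu_2,\nu_3\ge0}d_{\nu_1}d_{\nu_2}d_{\nu_3}\,e^{\lambda(\nu_1x_1+\nu_2x_2+\nu_3x_3)}$$

differs from parity by at most $2\sum_l e^{-\lambda|x_l|}$, which gives a mean square error of at most $18/\lambda$. The series converges absolutely and uniformly on the cube. Truncating it and replacing each term by a staircase of sigmoids gives a net.

The example also shows a limitation. At $t=\lambda$ the terms of the series for $\psi$ grow until $\nu$ is about $e^\lambda$, so the nets are very large and depend on heavy cancellation. The method gives a simple proof of the approximation theorem, but it does not replace the design procedure of [1] or the error estimates for that procedure.

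## Appendix

### EXPONENTIAL SUMS IN $\mathbb R^n$

Let $\mathcal B$ be the closed ball of any radius $r>0$ about the origin, and let $\|\cdot\|$ be the norm of $\mathcal L_2(\mathcal B)$. We use two basic facts about the Lebesgue integral.

**(A)** Step functions, that is, finite linear combinations of indicators of boxes, are dense in $\mathcal L_2(\mathcal B)$.

**(B)** A uniformly bounded sequence of measurable functions that converges almost everywhere on $\mathcal B$ converges in norm.

An *exponential sum* is a finite sum $\sum_s c_se^{\mathbf w_s\cdot\mathbf x}$ with $c_s\in\mathbb R$ and $\mathbf w_s\in\mathbb R^n$. A product of exponential sums is again an exponential sum.

### THEOREM 1

*Exponential sums are dense in $\mathcal L_2(\mathcal B)$.*

### PROOF

By (A), it is enough to approximate the indicator of a box $Q=\prod_{l=1}^n(p_l,q_l)$. Consider the positive exponential sum

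$$E_\lambda(\mathbf x)=\sum_{l=1}^n\big(e^{\lambda(p_l-x_l)}+e^{\lambda(x_l-q_l)}\big). \tag{1}$$

As $\lambda\to\infty$, it tends to $0$ in $Q$ and to $\infty$ outside the closure of $Q$. So $e^{-E_\lambda}\to\mathbf 1_Q$ in norm, by (B). For fixed $\lambda$ the function $E_\lambda$ is bounded on $\mathcal B$, so the exponential sums $\sum_{\nu=0}^N(-E_\lambda)^\nu/\nu!$ converge to $e^{-E_\lambda}$ uniformly on $\mathcal B$. ■

We next construct one block. A *sigmoid* is a bounded Borel function $\sigma:\mathbb R\to\mathbb R$ with distinct limits $\sigma^-$ at $-\infty$ and $\sigma^+$ at $+\infty$. It need not be continuous or monotone.

Given a function $h$ on $[-r,r]$, divide that interval into $m$ equal pieces at points $t_1<\dots<t_{m-1}$. Let $y_j$ be the value of $h$ at the midpoint of the $j$th piece. One further node will supply a constant: put $(t_m,\gamma)=(-2r,\sigma^+)$ if $\sigma^+\ne0$, and $(t_m,\gamma)=(2r,\sigma^-)$ otherwise. Define

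$$a_j=\frac{y_{j+1}-y_j}{\sigma^+-\sigma^-}\quad(j<m),\qquad a_m=\frac1\gamma\Big(y_1-\sigma^-\sum_{j<m}a_j\Big), \tag{2}$$

$$\eta(\alpha)=\sum_{j=1}^m a_j\,\sigma\big(b(\alpha-t_j)\big). \tag{3}$$

### THEOREM 2

*Let $h$ be continuous, let $\mathbf u$ be a unit vector, and let $\varepsilon>0$. If first $m$ and then $b$ are taken sufficiently large, then $\|h(\mathbf u\cdot\mathbf x)-\eta(\mathbf u\cdot\mathbf x)\|<\varepsilon$.*

### PROOF

Let $S$ be the staircase equal to $y_l$ on the $l$th piece. Since $h$ is uniformly continuous, $\|h(\mathbf u\cdot\mathbf x)-S(\mathbf u\cdot\mathbf x)\|<\varepsilon/2$ for large $m$. For $\alpha$ interior to the $l$th piece, (2) gives

$$\lim_{b\to\infty}\eta(\alpha)=y_1+(\sigma^+-\sigma^-)\sum_{j<l}a_j=y_l .$$

Thus $\eta(\mathbf u\cdot\mathbf x)\to S(\mathbf u\cdot\mathbf x)$ boundedly off finitely many hyperplanes, and hence in norm by (B). ■

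It remains to specify the directions. Let $U_1,U_2,\dots$ be any finite sets of unit vectors such that every $\mathbf w\in\mathbb R^n$ can be written as

$$\mathbf w=\lim_{k\to\infty}\rho_k\mathbf v_k,\qquad \rho_k\in\mathbb R,\quad\mathbf v_k\in U_k. \tag{4}$$

The grid of [1, equation (5)] consists of the unit vectors whose spherical angles lie in $\{-\frac{k-1}{k}\pi,-\frac{k-3}{k}\pi,\dots,\frac{k-1}{k}\pi\}$. It satisfies (4), because every angle in $[-\pi,\pi]$ is within $\pi/k$ of this set and a unit vector depends continuously on its angles. Since $\rho_k$ may be negative, grids filling only a half-sphere also qualify, and we list repeated or opposite directions only once. For $n=1$, take $U_k=\{1\}$. The main result follows.

### THEOREM 3

*Let $f\in\mathcal L_2(\mathbb R^n)$ be supported in $\mathcal B$, let $\sigma_1,\sigma_2,\dots$ be any sigmoids, and let $\varepsilon>0$. For every sufficiently large $k$, writing $U_k=\{\mathbf u_1,\dots,\mathbf u_K\}$, there is a net*

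$$\tilde f(\mathbf x)=\sum_{i=1}^{K}\sum_{j=1}^{m_i}a_{ij}\,\sigma_i\big(b_i(\mathbf u_i\cdot\mathbf x-t_{ij})\big)$$

*with $\|f-\tilde f\|<\varepsilon$. The weights $a_{ij}$ are given by (2) from samples of smooth scalar functions $h_i$, and any sufficiently large gains $b_i$ may be used.*

### PROOF

By Theorem 1, choose an exponential sum $\sum_sc_se^{\mathbf w_s\cdot\mathbf x}$ within $\varepsilon/3$ of $f$. By (4) and (B), for all large $k$ we can replace each $\mathbf w_s$ by a multiple $\rho_s\mathbf u_{i(s)}$ of a vector in $U_k$ while changing the sum by less than $\varepsilon/3$ in norm. Grouped by direction, the new sum is

$$\sum_{i=1}^K h_i(\mathbf u_i\cdot\mathbf x),\qquad h_i(\alpha)=\sum_{s:\,i(s)=i}c_se^{\rho_s\alpha}. \tag{5}$$

Apply Theorem 2 to each $h_i$, with sigmoid $\sigma_i$ and tolerance $\varepsilon/(3K)$, and add the resulting blocks. ■

### REMARK

Nothing above depends on this remark, which only compares our weights with those of [1]. For a smooth $g$ supported in $\mathcal B$, let $\hat g(\alpha,\mathbf u)$ be its integral over the hyperplane $\mathbf u\cdot\mathbf x=\alpha$. The filtered projection $h_g$ is a fixed nonzero multiple of $\partial_\alpha^{n-1}\hat g$, convolved with $1/\alpha$ when $n$ is even. The weights in [1] come from midpoint samples of $\mu_ih_g(\cdot,\mathbf u_i)$, where the $\mu_i>0$ are quadrature factors and $g$ is some smooth function close to $f$. Our samples also have this form, because *the values of $h_g$ at finitely many distinct hyperplanes meeting the interior of $\mathcal B$ can be prescribed freely, with $g$ as close to $f$ as desired.*

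To see this, take a nonzero smooth radial $\phi\ge0$ of compact support. Then $h_\phi=H(\alpha)$ does not depend on $\mathbf u$, tends to $0$ at infinity, and is not identically zero. Indeed, for odd $n$ it is a nonzero multiple of a derivative of the compactly supported function $\hat\phi\neq0$. For even $n$ and large $|\alpha|$ it is a nonzero multiple of $\int\hat\phi(t)(\alpha-t)^{-n}dt$. Multiply $\phi$ by a constant so that $H(\tau)=1$ for some $\tau$.

On the $\nu$th hyperplane, with unit normal $\mathbf v_\nu$, choose a point $\mathbf x_\nu$ interior to $\mathcal B$ and on none of the other hyperplanes. By a change of variables, the bump $\phi\big((\mathbf x-\mathbf x_\nu)/\delta+\tau\mathbf v_\nu\big)$ has filtered projection

$$H\big((\alpha-\mathbf u\cdot\mathbf x_\nu)/\delta+\tau\,\mathbf u\cdot\mathbf v_\nu\big).$$

This equals $1$ at the $\nu$th hyperplane and tends to $0$ at the others as $\delta\to0^+$. So the matrix of sampled values tends to the identity, while the bumps tend to $0$ in norm and are eventually supported in $\mathcal B$. Starting from any smooth approximation to $f$ supported in $\mathcal B$, we can therefore reach the prescribed values by adding a combination of these bumps of arbitrarily small norm.
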